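# On the Universal Transformation of Validation Errors into Control Guarantees for Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven models are tested by their mean-square error on random inputs, whereas control requires accuracy on whichever input the optimizer selects. We show that for analytic systems, the two requirements are asymptotically almost equivalent. Consider a system that switches between $m\ge2$ autonomous vector fields, on a finite horizon and from a fixed initial state. Assume that the fields and a scalar output are holomorphic and bounded on a uniform neighborhood of the reachable set. Let an *arbitrary* predictor of the terminal output have root-mean-square error $\delta$ under one explicit random switching signal. We construct a linear correction of the predictor whose error is at most $\delta^{1-o(1)}$ as $\delta\to0$, uniformly over all measurable relaxed controls. Its global minimization gives a control with the same loss. The state space enters only through the radius and the bound in the analyticity assumption. For the best possible excitation, the worst-case loss is $\delta\, m^{\Theta(L/\log L)}$, where $L=\log(1/\delta)$. A non-explicit, system-independent excitation gives $\delta^{1-o(1)}$ for analytic semilinear parabolic equations with additive distributed control, including the two-dimensional Navier–Stokes equations. Examples show that the exponent one is lost under independent actuation on a uniform time grid, and that finite smoothness does not guarantee any power of $\delta$.

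---

Predictive models of complex dynamics are now routinely learned from data, and control is one of the main reasons for learning them. The QuaSiModO framework of Peitz and Bieker [1] makes any such model usable for this purpose. It restricts the input to finitely many values, learns the resulting autonomous systems from randomly actuated data, solves a relaxed control problem and rounds the solution. Its aim is a performance guarantee that depends only on the accuracy of the predictor.

However, two notions of accuracy are involved. The bounds in [1] assume a pointwise bound on the model error, while the data-efficiency experiments there report an error averaged over random input sequences. Only the latter can be estimated for a black box, and an optimizer may select precisely the rare inputs on which the model is wrong. A change of measure helps very little. On a grid with $p$ steps, each switching sequence has probability $m^{-p}$ and the rounding error is $O(1/p)$. A root-mean-square error $\delta$ thus gives a loss of order $1/p+m^{p/2}\delta$, which is at best of order $1/\log(1/\delta)$.

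Later guarantees address particular model classes, such as Koopman models [3, 4], least-squares estimators for switched systems [5] and linearly parametrized analytic systems [6]. The recurrent networks in [7] have a risk bound that is averaged over the inputs, and the agnostic bounds in [8] contain a distribution mismatch coefficient. Analyticity is known to allow identification from very few experiments [9, 10, 11], but such uniqueness results do not control the error of an arbitrary predictor. Closest to our question are the transfer inequalities of Kalavasis, Zadik and Zampetakis [12], which avoid the usual density ratio when both the target and the predictor are polynomials of low degree. Here, the inputs are arbitrary measurable functions and the predictor has no structure.

We prove the following for analytic systems and sufficiently small $\delta$, where $L=\log(1/\delta)$ throughout.

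1. For ordinary differential equations (ODEs) in any Banach space, an explicit excitation and an explicit correction give the uniform error $\delta(\log L)^{25L/\log L}=\delta^{1-o(1)}$ (Theorem 2.5).
2. For the same class, the best excitation and correction give a worst-case error between $\delta m^{L/(3\log L)}$ and $\delta m^{22L/\log L}$ (Theorems 2.8 and 2.9).
3. The bound in the first item also holds for parabolic equations with additive control, with an excitation that is system-independent but not explicit (Theorem 2.8).

The key observation is that the sum-up rounding estimate of [2] remains useful when the rounding residual is multiplied by a *large complex number*. Every relaxed control therefore has a superexponentially accurate expansion around its own rounding. For ODEs, the coefficients are determined by signals with only $O(L/\log L)$ switches, which random actuation covers at a cost of $\delta^{-o(1)}$.

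Correcting a black box through its values on random inputs is an idea from program self-correction [13, 14]. We also use Volterra expansions [15], local expansions on a covering as in [16], classical polynomial inequalities [17, 18, 19] and arguments from experimental design [20, 21].

Section 1 introduces the steps of the transformation, and Section 2 derives the guarantees. Section 3 verifies the assumptions for three systems, and Section 4 shows what fails without them.

## 1 Steps of the transformation

### 1.1 Quantization:

As in [1], we fix control values $V=\{u^1,\dots,u^m\}$, $m\ge2$, which we call *modes*, and we write $[m]=\{1,\dots,m\}$. The set $\mathcal A$ of *relaxed controls* consists of all measurable $\alpha:[0,T]\to[0,1]^m$ with $\sum_j\alpha_j=1$. The subset $\mathcal X$ of *switching signals* consists of the piecewise constant controls with finitely many pieces whose values are unit vectors $e_j$.

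The state lies in a complex Banach space $Y$. For a real system in $\mathbb R^n$, we take $Y=\mathbb C^n$. The initial state $y_0$ is fixed. We assume that the trajectory $y_\alpha$ exists on $[0,T]$ for every $\alpha\in\mathcal A$. Let $\mathcal R$ be the set of all states on these trajectories and $\mathcal R_r$ its open $r$-neighborhood. The observable $f:\mathcal R_r\to\mathbb C$ is holomorphic, bounded by $M$ and real on $\mathcal R$. Our goal is to solve

$$
\inf_{\alpha\in\mathcal A}F(\alpha),\qquad F(\alpha)=f(y_\alpha(T)). \tag{I}
$$

We consider two classes of dynamics.

**Class O.** The state satisfies $\dot y=\sum_j\alpha_jg_j(y)$, where each $g_j=g(\cdot,u^j):\mathcal R_r\to Y$ is holomorphic and bounded by $M$.

**Class P.** The state is the continuous solution of

$$
y(t)=S(t)y_0+\int_0^tS(t-s)\Big[G(y(s))+\sum_j\alpha_j(s)b_j\Big]\,ds .
$$

Here, $y_0,b_j\in Y$ have norm at most $M$, and $Y$ is continuously embedded in a Banach space $X$. The map $G:\mathcal R_r\to X$ is holomorphic and bounded by $M$. The semigroup $S$ is strongly continuous and analytic on both $X$ and $Y$. For some $0\le\beta<1$ and $0<\vartheta\le\pi/2$, it satisfies

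$$
\|S(z)\|_{Y\to Y}\le M,\qquad \|S(z)\|_{X\to Y}\le M|z|^{-\beta}\qquad(|\arg z|<\vartheta,\ 0<|z|\le2T).
$$

The *class constants* are $m,T,r,M$, together with $\beta,\vartheta$ in class P. All constants $C$, all $o(1)$ terms and all thresholds for "sufficiently small" or "sufficiently large" depend only on them.

### 1.2 Simulation & Modeling:

An *excitation* is a probability distribution $\mu$ of inputs. A *predictor with validation error at most* $\delta$ is any real function $\tilde F$ with

$$
\|\tilde F-F\|_{L^2(\mu)}\le\delta. \tag{1}
$$

For instance, $\tilde F$ may be obtained by composing autonomous surrogate models. It need not be continuous, causal or based on a state.

Our explicit excitation $\mu_0$ is defined as follows. Draw a rate $\lambda>0$ with density $(1+\lambda)^{-2}$ and run a Poisson process with this rate. At time zero and at every event, draw a mode independently and uniformly, allowing repetitions. A realization with $N$ pieces is recorded as $(\sigma,x)$, with modes $\sigma\in[m]^N$ and holding times in

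$$
\Delta_N=\Big\{x\in\mathbb R^N_{\ge0}:\ \sum_ix_i=T\Big\}.
$$

We denote the corresponding value of $F$ by $H_\sigma(x)$. Given $N$, the pair $(\sigma,x)$ is uniformly distributed. If $\Gamma$ has the Gamma distribution with shape $N$ and scale one, Jensen's inequality yields

$$
\mu_0(N\text{ pieces})=\frac1T\,\mathbb E\,(1+\Gamma/T)^{-2}\ge\frac{T}{(T+N)^2}. \tag{2}
$$

### 1.3 Correction:

This step is added to the framework of [1]. Its only parameters are

$$
K=\lceil3L/\log L\rceil,\qquad Q=\lceil\log K\rceil. \tag{3}
$$

For $K\le N\le3K$, a *cell* is a simplex $a+Q^{-1}\Delta_N$, where $a\in\frac{T}{NQ}\mathbb Z_{\ge0}^N$ and $\sum_ia_i=T(1-1/Q)$. These finitely many cells cover $\Delta_N$. Indeed, rounding $x$ down to the lattice reduces its sum by at most $T/Q$, and the entries can then be lowered further until the reduction equals $T/Q$. For each $\sigma$ and each cell, we fit a polynomial of total degree at most $KQ$ to $\tilde F(\sigma,\cdot)$, by least squares with respect to the uniform measure on the cell.

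Given $\alpha\in\mathcal A$, let $\omega$ be its sum-up rounding (SUR) on $K$ equal intervals. Take modes $j\in[m]^k$ and times $0<t_1<\dots<t_k<T$ off the grid. At each $t_i$, insert into $\omega$ a piece with mode $j_i$ and length zero. This gives a record $(\sigma,x)$ with $N=K+2k$ pieces.

Let $v_i\in\mathbb R^N$ have the entry $+1$ at the $i$-th inserted piece, $-1$ at the following piece and zero elsewhere. Let $q_{\sigma,x}$ be the polynomial fitted on the first cell, in a fixed ordering, that contains $x$. The *corrected model* is

$$
\hat F(\alpha)=\sum_{k=0}^K\sum_{j\in[m]^k}\int_{0<t_1<\dots<t_k<T}
(\partial_{v_1}\cdots\partial_{v_k}q_{\sigma,x})(x)\prod_{i=1}^k\alpha_{j_i}(t_i)\,dt. \tag{4}
$$

For $k=0$, the term is the fitted value at $\omega$. The map $\tilde F\mapsto\hat F$ is linear and uses no information about the system other than $m$ and $T$.

### 1.4 Optimization:

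We replace Problem (I) by

$$
\inf_{\alpha\in\mathcal A}\hat F(\alpha). \tag{II}
$$

If $\hat\alpha$ solves (II) up to the tolerance $\delta$, its *loss* satisfies

$$
F(\hat\alpha)-\inf_{\mathcal A}F\le2\sup_{\mathcal A}|\hat F-F|+\delta. \tag{5}
$$

Afterwards, $\hat\alpha$ can be rounded on an arbitrarily fine grid without increasing the model error. The error due to the choice of $V$ is the one analyzed in [1]. It vanishes for control-affine systems whose control set is the convex hull of $V$.

## 2 Performance guarantees

We first extend the comparison of relaxed and rounded trajectories to complex inputs. This yields an expansion of $F$, into which we then insert the model error.

By Cauchy's estimate, $g_j$ and $G$ have the Lipschitz constant $\ell=2M/r$ on every closed ball of radius $r/2$ centered in $\mathcal R$. We will also use the following consequence of Cauchy's estimate on complex lines. If a function is holomorphic and bounded by $B$ on a ball of radius $\rho$ in any norm, its Taylor polynomial of degree $d$ has an error of at most

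$$
B\gamma^d\quad\text{at distances up to }\gamma\rho\text{ from the center},\qquad0<\gamma\le\tfrac12. \tag{6}
$$

### 2.1 Similarity of trajectories

**Lemma 2.1.** *There are constants $r_0,\theta>0$ with the following properties for every $\omega\in\mathcal X$.*

*(a) In both classes, $F$ extends holomorphically, with bound $M$, to the ball of radius $r_0$ around $\omega$ in $L^1(0,T;\mathbb C^m)$.*

*(b) In class O, $H_\sigma$ extends holomorphically, with bound $M$, to the complex $\ell^1$-ball of radius $r_0$ around any $x\in\Delta_N$.*

*(c) In class P, let $c$ be complex and piecewise constant with $|c-1|\le\theta$. Let $\zeta:[0,T]\to Y$ be strongly measurable with $\sup_t\|\zeta(t)\|\le\theta$. Put $Z(t)=\int_0^tc$ and $b_\omega=\sum_j\omega_jb_j$. Then*

$$
y(t)=S(Z(t))y_0+\int_0^tS(Z(t)-Z(s))\,[G(y(s))+b_\omega(s)]\,c(s)\,ds+\zeta(t) \tag{7}
$$

*has a unique solution within distance $r/2$ of $y_\omega$. The value $f(y(T))$ is holomorphic in any finite set of parameters on which $c$ and $\zeta$ depend holomorphically. It is also continuous under pointwise convergence of $\zeta$ outside a finite subset of $[0,T)$.*

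*Proof.* In class O, let $a$ be a nonnegative control of total mass $T$ whose trajectory lies in $\mathcal R$, and let $a'$ be a complex control on the same interval. As long as the trajectories are less than $r/2$ apart, Grönwall's lemma gives

$$
\|y_{a'}(t)-y_a(t)\|\le Me^{\ell T}\|a'-a\|_{L^1}.
$$

Together with holomorphic dependence on parameters, this proves (a) with $r_0=re^{-\ell T}/(2M)$. For (b), we parametrize the $i$-th piece by $[i-1,i]$ and use the control $x_ie_{\sigma_i}$ there.

In class P, let $\theta\le\frac14\sin\vartheta$ and $|z-t|\le\theta t$. Cauchy's estimate bounds $S(z)-S(t)$ by $C\theta$ on $Y$, and by $C\theta t^{-\beta}$ from $X$ to $Y$. Hence, the right-hand side of (7) moves $y_\omega$ by at most $C\theta$.

Now use the norm $\sup_te^{-\nu t}\|y(t)\|$. Within distance $r/2$ of $y_\omega$, the right-hand side has a Lipschitz constant of at most $C\int_0^Ts^{-\beta}e^{-\nu s}ds$. We choose $\nu$ such that this is at most $1/2$, and then $\theta$ such that $C\theta\le re^{-\nu T}/4$. The ball of radius $re^{-\nu T}/2$ around $y_\omega$ is then invariant, and the Picard iterates converge uniformly with respect to $t$, $c$ and $\zeta$. Holomorphy and the stated continuity hold for each iterate by dominated convergence, and they pass to the limit. This proves (c).

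Finally, a perturbation $h$ of the control corresponds to $c=1$ and $\zeta(t)=\int_0^tS(t-s)\sum_jh_j(s)b_j\,ds$. Since $\|\zeta(t)\|\le M^2\|h\|_{L^1}$, (a) follows. ∎

The only property of SUR that we need is the following result of Sager, Bock and Diehl [2], see also [1, Theorem 2.3]. The rounding $\omega$ of $\alpha$ on a grid with step $\tau$ is a switching signal that is constant on the grid intervals, and

$$
W_j(t)=\int_0^t(\alpha_j-\omega_j)\,ds\quad\text{satisfies}\quad|W_j(t)|\le(m-1)\tau\quad\text{for all }j,t. \tag{8}
$$

**Lemma 2.2.** *In both classes, there is a constant $C_1$ with the following property. Let $\omega$ be the SUR of $\alpha\in\mathcal A$ on $n\ge4C_1$ equal intervals. Then*

$$
\varphi(\lambda)=F(\omega+\lambda(\alpha-\omega))
$$

*extends holomorphically, with bound $M$, to the disc $|\lambda|<R=\sqrt{n/C_1}$. In particular, $|F(\alpha)-F(\omega)|\le2M/R$.*

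*Proof.* Let $\tau=T/n$. In class O, let $y$ be the trajectory for the parameter $\lambda$. While $\|y-y_\omega\|<r/2$, we have $\|\dot y\|\le(1+2|\lambda|)M\le3RM$. Integration by parts gives

$$
y(t)-y_\omega(t)=\int_0^t\sum_j\omega_j\,[g_j(y)-g_j(y_\omega)]\,ds
+\lambda\sum_j\Big[W_j(t)g_j(y(t))-\int_0^tW_j\,Dg_j(y)\dot y\,ds\Big].
$$

By (8), the second term is at most $R^2m^2\tau M(1+3\ell T)$. The first term contains no factor $\lambda$, so Grönwall's lemma only contributes $e^{\ell T}$. With

$$
C_1=4m^2TM(1+3\ell T)e^{\ell T}/r,
$$

we obtain $\|y-y_\omega\|\le r/4$. Thus, the solution exists up to time $T$ for every $\lambda$ in the disc, and it depends holomorphically on $\lambda$.

In class P, we use (7) with $c=1$ and $\zeta=\lambda\zeta_1$, where integration by parts gives

$$
\zeta_1(t)=\sum_j\Big[W_j(t)S(t)b_j+\int_0^t(W_j(s)-W_j(t))\,S'(t-s)b_j\,ds\Big].
$$

We have $\|S'(s)\|_{Y\to Y}\le C/s$ and

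$$
|W_j(s)-W_j(t)|\le\min\{t-s,2m\tau\}\le\sqrt{2m\tau(t-s)}.
$$

Hence $\|\zeta_1(t)\|\le C\sqrt\tau$, and Lemma 2.1(c) applies on the disc if $C_1$ is large enough.

The last claim follows by summing the Cauchy estimates $MR^{-k}$ over $k\ge1$, since $R\ge2$. ∎

### 2.2 Bound without model error

For a time $t_i$ and a mode $j_i$, the *needle variation* of $\omega$ of width $\varepsilon$ is

$$
h_i^\varepsilon=\mathbf 1_{[t_i,t_i+\varepsilon)}\,(e_{j_i}-\omega(t_i)).
$$

**Lemma 2.3.** *Let $K\ge4C_1$, and let $\omega$ be the SUR of $\alpha\in\mathcal A$ on $K$ equal intervals. In both classes,*

$$
\Big|F(\alpha)-\sum_{k=0}^K\sum_{j\in[m]^k}\int_{0<t_1<\dots<t_k<T}\kappa_\omega(t,j)\prod_{i=1}^k\alpha_{j_i}(t_i)\,dt\Big|
\le M\Big(\frac{C_1}K\Big)^{K/2}, \tag{9}
$$

*where, for almost every $t$,*

$$
\kappa_\omega(t,j)=\lim_{\varepsilon\downarrow0}\varepsilon^{-k}D^kF(\omega)[h_1^\varepsilon,\dots,h_k^\varepsilon]. \tag{10}
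$$

*In class O, we have $\kappa_\omega(t,j)=\partial_{v_1}\cdots\partial_{v_k}H_\sigma(x)$ in the notation of Section 1.3.*

*Proof.* By Lemma 2.2 and (6), the Taylor polynomial of $\varphi$ of degree $K$ approximates $\varphi(1)=F(\alpha)$ within the right-hand side of (9). Its $k$-th coefficient is $D^kF(\omega)[\alpha-\omega,\dots,\alpha-\omega]/k!$.

By Lemma 2.1(a), $D^kF(\omega)$ is a bounded symmetric $k$-linear form on $L^1$. Such a form is given by a bounded measurable kernel, because the projective tensor product of $L^1$ spaces is the $L^1$ space of the product measure [22, Chapter 2]. We insert $\alpha-\omega=\sum_j\alpha_j(e_j-\omega)$ and use the symmetry to order the times, which cancels $k!$. This gives (9), and Lebesgue's differentiation theorem gives (10).

In class O, for $t$ off the grid and small $\varepsilon$, we have

$$
F\Big(\omega+\sum_{i\in I}h_i^\varepsilon\Big)=H_\sigma\Big(x+\varepsilon\sum_{i\in I}v_i\Big)\qquad\text{for all }I\subseteq[k].
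$$

Summing with the signs $(-1)^{k-|I|}$ gives $D^kF(\omega)[h_1^\varepsilon,\dots,h_k^\varepsilon]$ on the left and $\varepsilon^k\partial_{v_1}\cdots\partial_{v_k}H_\sigma(x)$ on the right, both up to $O(\varepsilon^{k+1})$. ∎

Two facts will be used repeatedly. First, $\sum_j\prod_i\alpha_{j_i}(t_i)=1$, so that a uniform error $E$ in the kernels of order $k$ changes the sum in (9) by at most

$$
E\,T^k/k!\le E\,(eT/k)^k. \tag{11}
$$

Here and below, powers with the exponent $k=0$ equal one. Second, the choice (3) gives

$$
(C/K)^{K/2}=\delta^{3/2+o(1)},\qquad Q^K=(\log L)^{(3+o(1))L/\log L}=\delta^{-o(1)}. \tag{12}
$$

### 2.3 Combination with model error

By Lemma 2.3, we have to recover derivatives of order up to $K$, at boundary points of a simplex, from an $L^2$ error. We can afford a factor $k^k$, which is canceled by (11), and a fixed power of $Q^K$.

**Lemma 2.4.** *Let $2\le N\le3K$, $k\le K$ and $Q\ge2$. Let $q$ be a real polynomial of degree at most $KQ$ on $\Sigma=\{x\in\mathbb R^N_{\ge0}:\sum_ix_i=1\}$, and let each $v_i$ be a difference of two coordinate vectors. Then*

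$$
\sup_\Sigma|\partial_{v_1}\cdots\partial_{v_k}q|\le(2kQ^2)^k\,e^{5K}Q^{3K}\,\|q\|_2,
$$

*where $\|\cdot\|_2$ refers to the uniform probability measure on $\Sigma$.*

*Proof.* Put $d=KQ$ and $\eta=Q^{-2}$.

We first bound $\|q\|_\infty=\max_\Sigma|q|$ by the ray argument of Brudnyi and Ganzburg [18]. The set $B=\{|q|>Q^N\|q\|_2\}$ has measure at most $\eta^N$. Consider the segments from a maximizer of $|q|$ to the boundary of $\Sigma$. If $B$ occupied a fraction greater than $\eta$ of each segment, integration in polar coordinates would give it a measure of at least $\eta^{N-1}$. Thus, there is a segment on which its fraction is at most $\eta$.

The Remez inequality [17, Theorem 5.1.1] states that a polynomial of degree $d$ which is bounded by one outside a fraction $\eta$ of an interval is bounded on the whole interval by the Chebyshev value

$$
T_d\Big(\frac{1+\eta}{1-\eta}\Big)\le\Big(\frac{1+\sqrt\eta}{1-\sqrt\eta}\Big)^d\le e^{3d\sqrt\eta}.
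$$

Consequently, $\|q\|_\infty\le e^{3K}Q^{3K}\|q\|_2$.

Next, we prove the known growth estimate (cf. [19])

$$
|q(z)|\le e^{d\operatorname{arcosh}\|z\|_1}\|q\|_\infty\qquad\Big(z\in\mathbb C^N,\ \sum_iz_i=1\Big). \tag{13}
$$

Write $z_i=w_i^2$. Since $\sum_iw_i^2=1$, we have $w=a\cosh s+\mathrm ib\sinh s$ with real orthonormal vectors $a,b$ and $s\ge0$. Moreover, $\|z\|_1=\cosh2s$. The function

$$
\psi\mapsto q\big(((a_i\cos\psi+b_i\sin\psi)^2)_{i}\big)
$$

is a trigonometric polynomial of degree at most $2d$, bounded by $\|q\|_\infty$ on the real line. By the maximum principle, its modulus at $\psi=\mathrm is$ is at most $e^{2ds}\|q\|_\infty$. This is (13).

Finally, let $x\in\Sigma$ and $|s_i|\le\eta/(2k)$. Then $z=x+\sum_is_iv_i$ satisfies $\|z\|_1\le1+\eta$. As $\operatorname{arcosh}(1+\eta)\le\sqrt{2\eta}$, we get $|q(z)|\le e^{2K}\|q\|_\infty$. Cauchy's estimate in $s_1,\dots,s_k$ completes the proof. ∎

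**Theorem 2.5.** *Let the system belong to class O, and let $\tilde F$ be any predictor satisfying (1) for the excitation $\mu_0$. If $\delta$ is sufficiently small, the corrected model (4) satisfies*

$$
\sup_{\alpha\in\mathcal A}|\hat F(\alpha)-F(\alpha)|\le\delta\,(\log L)^{25L/\log L}=\delta^{1-o(1)}. \tag{E1}
$$

*Proof.* Fix a record $(\sigma,x)$ occurring in (4), and let $\|\cdot\|_2$ be the normalized $L^2$ norm on its cell. The cell has the relative volume $Q^{-(N-1)}$. By (2), the probability of drawing the word $\sigma$ and a point of the cell is at least

$$
\pi_0=T(T+3K)^{-2}(mQ)^{-3K}.
$$

Hence, (1) implies $\|\tilde F(\sigma,\cdot)-H_\sigma\|_2\le\delta\pi_0^{-1/2}$.

Let $P$ be the Taylor polynomial of $H_\sigma$ at $x$ of degree $KQ$. The cell has the $\ell^1$-diameter $2T/Q$, which is at most $r_0/e$ for small $\delta$. By Lemma 2.1(b) and (6), we have $|H_\sigma-P|\le Me^{-KQ}\le MK^{-K}$ on the cell. The least-squares fit is an orthogonal projection that fixes $P$, so

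$$
\|q_{\sigma,x}-P\|_2\le E_0:=\delta\pi_0^{-1/2}+MK^{-K}.
$$

The derivatives of $P$ and $H_\sigma$ at $x$ agree up to order $K$. We apply Lemma 2.4 to $q_{\sigma,x}-P$, where rescaling the cell to $\Sigma$ contributes the factor $(Q/T)^k$. Together with Lemma 2.3, this yields

$$
|\partial_{v_1}\cdots\partial_{v_k}q_{\sigma,x}(x)-\kappa_\omega(t,j)|\le(2kQ^3/T)^ke^{5K}Q^{3K}E_0.
$$

We now compare (4) with (9), use (11) and sum over $k\le K$:

$$
|\hat F(\alpha)-F(\alpha)|\le2(2e^6Q^6)^KE_0+M(C_1/K)^{K/2}.
$$

By (12), the term containing $\delta$ is at most

$$
\delta\,C^KQ^{15K/2}=\delta(\log L)^{(22.5+o(1))L/\log L},
$$

and the remaining terms are $o(\delta)$. ∎

If the surrogate is itself analytic, the correction is needed only in the proof.

**Corollary 2.6.** *In Theorem 2.5, suppose that $\tilde F$ is the output map of another system of class O with the same class constants, possibly on a different state space. Then*

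$$
\sup_{\mathcal A}|\tilde F-F|\le2\delta(\log L)^{25L/\log L}.
$$

*Proof.* The function $\tilde F$ satisfies (1) for both systems. By (E1), the same $\hat F$ is therefore close to both $F$ and $\tilde F$. ∎

### 2.4 Optimal excitations and parabolic equations

To improve (E1) and to include class P, we approximate all output maps by one linear space and adapt the excitation to that space.

**Lemma 2.7.** *For each of the two classes and each $K\ge8$, there is a linear space $\mathcal P_K$ of bounded real functions on $\mathcal X$, depending only on $m,T,K$, such that, with $Q=\lceil\log K\rceil$,*

$$
\dim\mathcal P_K\le(32m^2)^K\quad\text{(class O)},\qquad\dim\mathcal P_K\le(8e^4m^2Q^6)^K\quad\text{(class P)}.
$$

*For sufficiently large $K$, every $F$ of the class has a uniform distance of at most $(C/K)^{K/2}$ from $\mathcal P_K$.*

*Proof.* Let $\tau=T/K$. A *pattern* consists of a signal $\omega$ on the grid, an order $k\le K$, modes $j\in[m]^k$ and an allocation of the ordered times $t_1,\dots,t_k$ to the grid intervals. There are at most $m^K\cdot2^K\cdot m^K\cdot4^K=(8m^2)^K$ patterns.

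For each pattern, we will approximate $\kappa_\omega(\cdot,j)$ by linear combinations of a fixed family of functions $\psi$, supported on the times with this allocation. The space $\mathcal P_K$ is spanned by the corresponding functions

$$
\alpha\mapsto\mathbf 1_{\{\mathrm{SUR}(\alpha)=\omega\}}\int\psi(t)\prod_i\alpha_{j_i}(t_i)\,dt.
$$

By (9), it remains to count the $\psi$ and to estimate the kernel errors. The kernels are real, so we may take real parts of their approximations.

*Class O.* Let $\Phi_j^z$ be the local flow of $g_j$ in complex time. Consider a grid interval, let $\Phi^z$ be the flow of its mode, and let $z_i\in(0,\tau)$ be the distance of $t_i$ from its left end. If needles of widths $s_i$ are inserted, the passage through the interval consists of the maps

$$
\Psi_i=\Phi^{-z_i}\circ\Phi^{-s_i}\circ\Phi_{j_i}^{s_i}\circ\Phi^{z_i}
$$

in chronological order, followed by $\Phi^\tau$.

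Put $\rho=r/(16M)$, and now allow complex $|z_i|,|s_i|\le\rho$. If $y$ is within $r/8$ of a point of $\mathcal R$, the four flows stay within $r/2$ of that point. The middle two move the state by at most $2M|s_i|$, and hence

$$
\|\Psi_i(y)-y\|\le2M|s_i|e^{\ell\rho}\le3M|s_i|.
$$

Suppose that $\sum_i|s_i|\le re^{-\ell T}/(24M)$. By induction over the grid intervals, the states to which the $\Psi_i$ are applied then stay within $r/8$ of the corresponding grid values of $y_\omega$, and so does the final state.

By Cauchy's estimate in the $s_i$, the kernel therefore extends holomorphically to the polydisc $|z_i|<\rho$, with bound $M(Ck)^k$. Let $\tau\le\rho/2$. By (6), the Taylor polynomial of total degree $K$ at $z=0$ has an error of at most $M(Ck)^k(\tau/\rho)^K$ for $z\in(0,\tau)^k$. By (11), the total error is at most $(C/K)^K$. We take as $\psi$ the monomials in $z$, of which there are $\binom{K+k}{k}\le4^K$.

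*Class P.* The grid points and the $t_i$ divide $[0,T]$ into $K+k$ gaps with lengths $x_l\in(0,\tau]$. For complex $z_l$ with $|z_l/x_l-1|<\theta$, we use (7) with $c=z_l/x_l$ on the $l$-th gap and

$$
\zeta(t)=\sum_{i=1}^ks_i\,\mathbf 1_{\{t\ge t_i\}}\,S(Z(t)-Z(t_i))\,(b_{j_i}-b_\omega(t_i)),\qquad|s_i|<\frac{\theta}{2M^2k}.
$$

By Lemma 2.1(c), the derivative $\partial_{s_1}\cdots\partial_{s_k}f(y(T))$ at $s=0$ is holomorphic in $z$ and bounded by $M(Ck)^k$.

For $z=x$, this derivative equals $\kappa_\omega(t,j)$. Indeed, the terms $\zeta$ generated by the control perturbations $\sum_is_ih_i^\varepsilon/\varepsilon$ converge to the above term away from the $t_i$. Lemma 2.1(c) and Cauchy's formula then identify the limit (10). If $z$ is the gap vector of other times $t'$ with the same allocation, the change of time $t\mapsto Z(t)$ shows that the derivative equals $\kappa_\omega(t',j)$.

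We group the gap vectors into boxes according to the integers $n_l=\lfloor Q\log(\tau/x_l)\rfloor$, and we keep the boxes with $\sum_ln_l\le KQ^2$. Their number is at most $\binom{KQ^2+2K}{2K}\le(eQ^2)^{2K}$. Two vectors in one box satisfy $|x_l'/x_l-1|\le2/Q$, which is at most $\theta/e$ for large $K$. By (6), a polynomial of degree $KQ$ thus approximates the kernel on each box within $M(Ck)^kK^{-K}$. By (11), this contributes at most $(C/K)^K$. We take as $\psi$ the monomials restricted to the kept boxes. There are at most $(eQ)^{2K}$ per box, which gives the dimension bound.

On the discarded boxes, we replace the kernel by zero. There we have $\prod_l(\tau/x_l)^{1/2}\ge e^{KQ/2}\ge K^{K/2}$. For a grid interval containing $a$ of the times, Dirichlet's integral over its $a+1$ gaps is

$$
\int\prod_l(\tau/x_l)^{1/2}\,dt=\tau^a\,\frac{\pi^{(a+1)/2}}{\Gamma((a+1)/2)}\le3^{a+1}\tau^a.
$$

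We multiply over the intervals, sum over the at most $4^K$ allocations and apply Markov's inequality. The discarded times thus have a measure of at most $36^K\tau^kK^{-K/2}$. Since $k\tau\le T$, the kernel bound shows that their total contribution is at most $(C/K)^{K/2}$. ∎

**Theorem 2.8.** *For each of the two classes, there is an excitation $\mu_*$ on $\mathcal X$, depending only on $m$ and $T$, with the following property. For sufficiently small $\delta$, there is a linear correction $\tilde F\mapsto\hat F$, depending only on $m,T,\delta$, such that (1) implies*

$$
\sup_{\mathcal A}|\hat F-F|\le\delta\,m^{22L/\log L}\qquad\text{in class O}, \tag{E2}
$$

$$
\sup_{\mathcal A}|\hat F-F|\le\delta\,(\log L)^{25L/\log L}\qquad\text{in class P}. \tag{E3}
$$

*Proof.* We use the maximal determinant construction, cf. [20, 21]. Let $P_1,\dots,P_D$ be a basis of $\mathcal P_K$. Choose $\xi_1,\dots,\xi_D\in\mathcal X$ such that $|\det(P_a(\xi_i))|$ is at least half of its supremum. By Cramer's rule, there are functions $\chi_i$ with $|\chi_i|\le2$ on $\mathcal X$ such that $P=\sum_iP(\xi_i)\chi_i$ for all $P\in\mathcal P_K$.

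The excitation $\mu_*$ draws $K\ge8$ with probability $8/(K(K+1))$, and then one of the corresponding $\xi_i$ uniformly. By the Cauchy–Schwarz inequality, (1) implies

$$
\sum_i|\tilde F(\xi_i)-F(\xi_i)|\le DK\delta\qquad\text{for every }K\ge8.
$$

For $\alpha\in\mathcal A$, let $\alpha'$ be its SUR on $K^K$ equal intervals, and define

$$
\hat F(\alpha)=\sum_i\tilde F(\xi_i)\chi_i(\alpha').
$$

Lemma 2.2 gives $|F(\alpha)-F(\alpha')|\le CK^{-K/2}$. Inserting the approximation from Lemma 2.7, we obtain

$$
\sup_{\mathcal A}|\hat F-F|\le2DK\delta+(2+2D)(C/K)^{K/2}. \tag{14}
$$

Now choose $K$ as in (3). By (12), the second term is $o(\delta)$. In class O, we have $D\le m^{7K}=m^{(21+o(1))L/\log L}$. In class P, we have $D\le(\log L)^{(18+o(1))L/\log L}$. ∎

### 2.5 Sharpness of the bound

A *controller* is any deterministic rule that assigns a control $\hat\alpha\in\mathcal A$ to a predictor. It may depend on the excitation, on $\delta$ and on the class constants.

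**Theorem 2.9.** *Fix $m\ge2$ and $T,r,M>0$, and let $\delta$ be sufficiently small. For every excitation on $\mathcal A$ and every controller, there are a system of class O and a predictor satisfying (1) such that*

$$
F(\hat\alpha)-\inf_{\mathcal A}F\ge\delta\,m^{L/(3\log L)}. \tag{E4}
$$

*The same lower bound holds for the worst-case uniform error of every correction, linear or not.*

*Proof.* For $w\in[m]^n$, consider the iterated integral

$$
I_w(\alpha)=\int_{0<t_1<\dots<t_n<T}\prod_i\alpha_{w_i}(t_i)\,dt,
$$

and let $P=\sum_wc_wI_w$ with real coefficients. On signals with the modes $w$ and holding times $x_1,\dots,x_n$, the function $P$ is a homogeneous polynomial $P_w(x)$ of degree $n$. Its coefficient of $x_1\cdots x_n$ is $c_w$. Therefore,

$$
|c_w|=\Big|\sum_{J\subseteq[n]}(-1)^{n-|J|}P_w(\mathbf 1_J)\Big|\le(2n/T)^n\sup_{\mathcal A}|P|. \tag{15}
$$

In particular, the $m^n$ functions $I_w$ are linearly independent.

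To realize $P$, let $Y$ be the $\ell^1$ space over the words of length at most $n$, and let $y_0=re_\emptyset$. Let $g_j$ be the linear map with $e_w\mapsto ae_{wj}$ for $|w|<n$ and $e_w\mapsto0$ for $|w|=n$. We fix $a>0$ such that $ar(e^{aT}+1)\le M$. On $\mathcal R_r$, we have $\|y\|\le r(e^{aT}+1)$. Thus, the $g_j$ and every output $f(y)=a\sum_{|w|=n}c_w'y_w$ with $|c_w'|\le1$ are bounded by $M$. Since $y_w(T)=ra^nI_w(\alpha)$, (15) shows that every $P$ with

$$
\sup_{\mathcal A}|P|\le\varepsilon_n:=ra^{n+1}(T/2n)^n
$$

is the output map of a system of class O.

Take $\tilde F=0$, and let $\hat\alpha$ be the response of the controller. The functions $P$ with $P(\hat\alpha)=0$ form a space of dimension $D\ge m^n-1$. This space contains a nonzero $P$ with

$$
\sup_{\mathcal A}|P|\ge\sqrt D\,\|P\|_{L^2(\mu)}.
$$

This is clear if the $L^2$ seminorm is degenerate. Otherwise, an orthonormal basis satisfies $\sum_iP_i(\alpha^*)^2\ge D$ for some $\alpha^*$, and we take $P=\sum_iP_i(\alpha^*)P_i$.

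We choose the sign and the scale of $P$ such that $-\inf P=\sup|P|=\delta\sqrt{m^n-1}$. Then (1) holds for $F=P$. For $n=\lfloor0.8L/\log L\rfloor$, we have $\varepsilon_n=\delta^{0.8+o(1)}$, so $P$ is realizable. The loss is $\delta\sqrt{m^n-1}$, which implies (E4). Finally, $P$ and $-P$ are both compatible with $\tilde F=0$, which gives the claim on corrections. ∎

By (5), (E2) and (E4), the optimal worst-case loss in class O is $\delta\,m^{\Theta(L/\log L)}$. The same arguments determine the data requirements when no predictor is given.

**Corollary 2.10.** *Let $\delta$ be sufficiently small. In class O, a control with loss at most $\delta$ can be obtained from at most $m^{22L/\log L}$ exact evaluations of $F$ at system-independent switching signals. Every deterministic method, even an adaptive one, needs at least $m^{L/(2\log L)}$ evaluations in the worst case. In class P, $\delta^{-o(1)}$ evaluations suffice.*

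*Proof.* With the exact values $F(\xi_i)$, the first term in (14) is absent and the second is $o(\delta)$. Minimizing $\hat F$ up to $\delta/2$ gives the upper bounds.

For the lower bound, take $n$ as in the previous proof and run the method on $F=0$. If it uses at most $m^n-2$ evaluations, some nonzero $P$ vanishes at all queried controls and at the returned one. The method behaves identically on this $P$, which can be scaled to have the loss $\varepsilon_n>\delta$. ∎

**Table 1.** Worst-case uniform error after the correction, for sufficiently small $\delta$.

| Class | Excitation | Error | Bound |
|---|---|---|---|
| O | $\mu_0$, explicit | at most $\delta(\log L)^{25L/\log L}$ | (E1) |
| O | $\mu_*$, not explicit | at most $\delta m^{22L/\log L}$ | (E2) |
| P | $\mu_*$, not explicit | at most $\delta(\log L)^{25L/\log L}$ | (E3) |
| O | any | at least $\delta m^{L/(3\log L)}$ | (E4) |

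## 3 Results

We verify the assumptions for three systems. In each case, $f$ may be any continuous polynomial of the state that is real on real states, such as a linear measurement or a quadratic tracking term.

### 3.1 Lorenz system:

For the two controlled Lorenz systems in [1], with the input terms $u$ and $50\cos u$, each $g_j$ is a polynomial. The quadratic terms cancel in the derivative of $\|y\|_2^2$, so $\mathcal R$ is bounded on every finite horizon. Both systems belong to class O, and chaotic behavior only affects the constants.

### 3.2 Burgers equation:

Consider the viscous Burgers equation on $(0,1)$ with Dirichlet conditions and the indicator function actuators of [1]. Let $A$ be the positive Dirichlet Laplacian. We take the complexified spaces $Y=L^2(0,1)$ and $X=D(A^{-7/8})$, with $\beta=7/8$. Since $D(A^{7/8})\subset C^1[0,1]$, duality shows that $G(y)=-\frac12(y^2)_x$ is a bounded quadratic map from $Y$ to $X$. The energy estimate bounds $\mathcal R$, so the system belongs to class P.

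### 3.3 Navier–Stokes equations:

Let $A$ be the Stokes operator on a smooth bounded planar domain with no-slip conditions. We take $Y=D(A^{1/2})$, $X=D(A^{-1/4})$ and $\beta=3/4$, with body forces $b_j\in Y$. The convection term is a bounded quadratic map from $Y$ to $X$, because $D(A^{1/4})\subset L^4$ and

$$
\|(y\cdot\nabla)y\|_{L^{4/3}}\le\|y\|_{L^4}\|\nabla y\|_{L^2}.
$$

For real $y_0\in Y$ and bounded real forces, strong solutions exist and are uniformly bounded in $Y$ on $[0,T]$ [23, Chapter III]. Hence, (E3) holds for every fixed positive viscosity, without a spatial discretization.

## 4 Discussion of the advantages and limitations

**Advantages:** The only assumption on the predictor is a bound on an expectation, which can be estimated on a test set. No controllability, observability or stability is required. Since the bounds are uniform over $\mathcal A$, they also cover inputs generated by feedback during the horizon.

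In class O, analytic running costs can be included through an additional state. Moreover, the definition of $\mu_0$ does not involve $T$. If (1) holds for finitely many outputs and sampling times, Theorem 2.5 applies to each of them, and thus to any Lipschitz objective built from them.

### 4.1 The role of the excitation

Independent random actuation on a uniform grid does not achieve the exponent one, however the step is chosen.

**Proposition 4.1.** *Let $m=2$ and $T=r=M=1$, and let $\delta$ be sufficiently small. Let the excitation draw independent uniform modes on $p$ equal intervals, where $p$ may depend on $\delta$. Every controller has a loss of at least $\delta^{0.995}$ for some system of class O and some predictor satisfying (1).*

*Proof.* Put $u=\alpha_1-\alpha_2$ and $\tilde F=0$, and let $\hat\alpha$ be the response of the controller. All states start at zero.

If $p\le L/(4\pi)$, consider on $\mathbb C^2$, with the maximum norm,

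$$
\dot s=1,\qquad\dot y=u\,e^{-2\pi p}\sin(2\pi ps+\phi),\qquad f=y/2.
$$

The output vanishes for every signal on the grid. Since $F$ changes its sign when $\phi$ increases by $\pi$, we can choose $\phi$ with $F(\hat\alpha)=0$. The loss is then $e^{-2\pi p}/\pi\ge\sqrt\delta/\pi$.

Otherwise, let $n=\lfloor L/(8\pi)\rfloor\le p/2$, and consider

$$
\dot y=u,\qquad f=-c\Big(\frac{1\pm y}3\Big)^n,\qquad c=\delta\,(3/\sqrt e)^n\le1.
$$

As $y(1)$ is an average of $p$ independent signs, we have

$$
\mathbb E(1\pm y(1))^{2n}\le\mathbb E\,e^{\pm2ny(1)}\le e^{2n^2/p}\le e^n,
$$

and (1) holds. We choose the sign such that $\pm y_{\hat\alpha}(1)\le0$. The loss is at least $c(2^n-1)3^{-n}\ge\frac\delta2(2/\sqrt e)^n$. The claim follows from $\log(2/\sqrt e)/(8\pi)>0.007$. ∎

### 4.2 The role of analyticity

**Proposition 4.2.** *Let $m=2$ and $T=1$, and let $\nu\ge1$ be an integer. There is a family of systems in $\mathbb R^3$, whose vector fields and outputs are uniformly bounded in $C^\nu$ near their reachable sets, with the following property. For small $\delta$, every excitation and every controller, some member of the family and some predictor satisfying (1) give a loss of at least $c_\nu L^{-\nu(2\nu+1)}$, where $c_\nu>0$.*

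*Proof.* Let $\psi\ne0$ be smooth and supported in $(0,1)$, with $|\psi'|\le1$, and let $n=\lceil4L\rceil$. The $2^n$ curves

$$
\gamma_b(s)=n^{-\nu}\sum_{i=0}^{n-1}b_i\psi(ns-i),\qquad b\in\{0,1\}^n,
$$

have slopes of at most one. Their mutual $L^2$ distances are at least $2\sqrt h$, where $h=\frac14\|\psi\|_{L^2}^2n^{-2\nu-1}$.

Take a smooth $\chi$ supported in $(-1,1)$ with $0\le\chi\le1$ and $\chi(0)=1$. Starting from zero, consider

$$
\dot s=1,\qquad\dot x=\alpha_1-\alpha_2,\qquad\dot z=(x-\gamma_b(s))^2,\qquad f=-h^\nu\chi(z/h).
$$

These data are uniformly bounded in $C^\nu$ on bounded sets, and $\inf F_b=-h^\nu$. If $F_b(\alpha)\ne0$, then $\|x-\gamma_b\|_{L^2}^2<h$, so the sets $\{F_b\ne0\}$ are disjoint. One of them does not contain the response to $\tilde F=0$ and has a probability of at most $1/(2^n-1)\le\delta^2$. For this $b$, (1) holds and the loss is $h^\nu$. ∎

**Limitations:** The results are asymptotic. The thresholds for $\delta$ deteriorate rapidly with $\ell T$, and the exponent approaches one very slowly, so the bounds are not numerically useful at practical accuracies. By (E4), a slow approach is unavoidable in the worst case.

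The validation error refers to the whole horizon and to repeated experiments from the same initial state, with freely chosen switching times. We do not treat a single long trajectory or infinite horizons, and we do not bound the computational cost of solving the nonconvex Problem (II).

For parabolic equations, we have neither an explicit excitation nor a matching lower bound. Boundary control, as used for the rotating cylinders in [1], is not covered.

## 5 Conclusion

For the analytic systems considered here, a finite-horizon control guarantee can be based on the mean-square validation error alone, whatever the predictor. With a suitable excitation and a system-independent linear correction, the loss is at most $\delta^{1-o(1)}$. For ODEs, the unavoidable amplification of the validation error is $m^{\Theta(L/\log L)}$. Sum-up rounding, which serves in [1] to implement a relaxed control, also supplies the expansion point that makes this transfer possible.
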